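# A Short Proof of the Generalization Bound for Domain-aware Federated Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain-aware federated distillation (DaFKD) combines the predictions of $K$ local models with weights supplied by client discriminators. Its main theorem bounds the risk of this ensemble by $K+1$ times the sum of the centralized empirical risk and a sampling error. We prove this bound, with the same constants, in three displayed lines. The key observation is that, after a common rescaling, each discriminator output is within a factor $K+1$ of its client's density, so the normalized weights never have to be estimated. The proof applies to every generator that dominates the client densities. We also make explicit two conditions left implicit in the original statement, one on the sampling constant and one on the generator, and show that neither can be dropped.

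## 1. Introduction

Federated learning trains one model from data that stay with many clients [8]. When the clients hold different distributions, a useful approach is to combine the predictions of their local models and distill the result into a global model [4, 12]. The generalization bounds for a uniform combination contain a discrepancy term that grows with the heterogeneity of the data.

To remove this term, Wang *et al.* [10] introduced DaFKD, which weights each local prediction by the output of a discriminator trained on that client's data. Their main result [10, Theorem 2] is a bound with a factor $K+1$ and no discrepancy term. Its proof first analyzes the adversarial game through the Jensen–Shannon divergence to identify the generator. It then bounds each normalized weight, a ratio that involves all $K$ clients.

In this paper, we replace both steps with one inequality that involves a single client at a time. The contributions are:

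- We give a short proof of the DaFKD bound with its original constants. The only property of the generator that it uses is $p_k\le Kp_g$, where $p_k$ and $p_g$ are the client and generator densities.
- We derive explicit values of the constant $\sigma$, which [10] specifies only through a tail inequality. For unrestricted model classes, we show that no constant makes the bound true.
- We show that $K+1$ is optimal for the ensemble analyzed in [10], whose generator is the global data distribution. The optimum of the adversarial game is in general a different generator. For that generator the factor $K+1$ fails, and the same short proof gives the optimal factor $2^K$.

The proof of the bound is Appendix A, which uses nothing from the other appendices.

## 2. Related Work

**Multiple-Source Adaptation.** Mansour *et al.* [5] showed by convexity that weighting predictors by their source densities gives a risk on the mixture no larger than the average source risk. They later treated approximate densities by changing measure before and after the convexity step, using Hölder's inequality and Rényi divergences [6, Theorem 13]. This is the closest earlier argument to ours, and we borrow its pattern. Our observation is that discriminator outputs can serve as unnormalized approximate densities, for which both changes of measure are immediate pointwise inequalities.

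**Federated Distillation.** Lin *et al.* [4] and Zhu *et al.* [12] proved ensemble bounds with discrepancy terms. Wang *et al.* [10] gave the bound studied here, and we keep their union bound over clients and their comparison of local and global empirical minimizers. Jang *et al.* [3] used the odds of the discriminators to recover exact density weights. They obtained a bound with leading factor one and a growth-function term. That bound concerns a different ensemble, and we know of no earlier proof for the DaFKD weights besides [10].

**Generators with Several Discriminators.** The formula for an optimal discriminator is due to Goodfellow *et al.* [1]. Zhang *et al.* [11] observed that averaging the feedback of local discriminators biases the generator toward patterns common to the clients. Nielsen [9] studied the Jensen–Shannon centroid, which is the optimum of this averaged game. We determine the effect of this bias on the DaFKD bound.

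## 3. Methodology

### 3.1. Problem Formulation

Client $k\in\{1,\dots,K\}$ has input density $p_k$ with respect to a $\sigma$-finite measure $dx$, and the global density is $p=\frac1K\sum_k p_k$. As in the analysis of [10], the clients share the conditional law $P(dy\mid x)$ of the label, and the loss $\ell(v,y)\ge0$ is convex in the prediction $v$. Write $\ell(h)$ for the function $(x,y)\mapsto\ell(h(x),y)$ and put $d\mu=P(dy\mid x)\,dx$. The risk of a model $h$ under a density $r$ is

$$\mathcal L_r(h)=\int r\,\ell(h)\,d\mu .$$

Each client draws $m$ i.i.d. labeled samples, with empirical distribution $\hat p_k$ and empirical risk $\mathcal L_{\hat p_k}$. We put $\hat p=\frac1K\sum_k\hat p_k$. The local model $h_k=h_{\hat p_k}$ minimizes $\mathcal L_{\hat p_k}$ over a class $\mathcal H$, and the centralized model $h_{\hat p}$ minimizes $\mathcal L_{\hat p}$ over the same class. All functions, minimizers and suprema are assumed measurable.

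We call $\sigma>0$ *admissible* if, for every $k$ and every $\epsilon>0$,

$$\Pr\big[\mathcal L_{p_k}(h_k)>\mathcal L_{\hat p_k}(h_k)+\epsilon\big]\le 2\exp(-2m\epsilon^2/\sigma^2).\tag{1}$$

**Discussion.** In [10], $\sigma$ is specified only by Eq. (21) of that paper, which is the two-sided form of (1). Every $\sigma$ for which the original argument is valid is therefore admissible. The inequality is attributed there to Hoeffding, whose result does not apply directly because $h_k$ depends on the sample. Theorem 2 below supplies the missing justification.

### 3.2. Domain-aware Ensemble

We work on the set $S=\{p>0\}$, outside which every $p_k$ vanishes. Let $p_g$ be a generator density that is positive on $S$. The optimal discriminator of client $k$ maximizes $\int[p_k\log f+p_g\log(1-f)]\,dx$. Maximizing the integrand pointwise, as in [1], gives the discriminator $f_k$, and from it the weights and the ensemble:

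$$f_k=\frac{p_k}{p_k+p_g},\qquad \hat\alpha_k=\frac{f_k}{\sum_j f_j},\qquad \bar h=\sum_{k=1}^K\hat\alpha_k h_k.\tag{2}$$

The ensemble analyzed in [10, Eq. (19)] is the case $p_g=p$.

### 3.3. Theoretical Analysis

The first assertion below is the DaFKD bound.

**Theorem 1.** *Let $0<\delta\le1$ and let $\sigma$ be admissible. If $p_g=p$, then with probability at least $1-\delta$,*

$$\mathcal L_p\Big(\sum_{k=1}^K\hat\alpha_kh_k\Big)\le(K+1)\,\mathcal L_{\hat p}(h_{\hat p})+(K+1)\sqrt{\frac{\sigma^2\log\frac{2K}{\delta}}{2m}}.\tag{3}$$

*More generally, if $p_k\le Mp_g$ for every $k$, then (3) holds with $M+1$ in place of both factors $K+1$.*

The proof is in Appendix A. For comparison, the original proof rests on the estimate

$$\hat\alpha_k=\frac{p_k/(p_k+p)}{\sum_j p_j/(p_j+p)}\le\frac{K+1}{K}\cdot\frac{p_k}{p}.$$

That estimate takes a six-line calculation, which bounds the denominator through $\max_jp_j$ and uses the exact form of the generator. Our proof instead reads the constant off the defining identity $p_k=(p_k+p_g)f_k$: the coefficient $p_k+p_g$ lies between $p_g$ and $(K+1)p_g$.

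The next result gives values of $\sigma$ for which (3) holds with no tail assumption.

**Theorem 2.** *Suppose that $0\le\ell(h)\le B$ for all $h\in\mathcal H$, where $B>0$.*

*(i) If $|\mathcal H|\le2^b$ with $b\ge1$, then $\sigma=B\sqrt b$ is admissible.*

*(ii) For any $\mathcal H$, the value $\sigma=B+2c$ is admissible, where*

$$c=\sqrt m\,\max_k\,\mathbb E\sup_{h\in\mathcal H}\big(\mathcal L_{p_k}(h)-\mathcal L_{\hat p_k}(h)\big).$$

Both arguments are standard and are given in Appendix B. Part (i) covers every architecture whose parameters are stored in $b$ bits. Part (ii) gives a constant independent of $m$ whenever the expected uniform deviation is $O(m^{-1/2})$.

## 4. Examples

In this section, we show that the conditions on $\sigma$ and $p_g$ cannot be removed.

### 4.1. Unrestricted Model Classes

Let every $p_k$ be uniform on $[0,1]$, let every label be $1$, and use the absolute loss. Let $\mathcal H$ consist of the indicators of finite sets. The centralized model fits all samples, so $\mathcal L_{\hat p}(h_{\hat p})=0$. The ensemble vanishes outside a finite set, so $\mathcal L_p(\bar h)=1$. For any fixed $\sigma$ and $\delta$, inequality (3) therefore fails on every sample once $m$ is large. In particular, $\sigma$ cannot be read as the range of the loss.

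### 4.2. The Optimal Generator

The optimal generator for the adversarial loss [10, Eq. (5)] minimizes

$$V(q)=\sum_{k=1}^K\sup_f\int\big[p_k\log f+q\log(1-f)\big]\,dx\tag{4}$$

over densities $q$. Theorem 1 of [10] identifies the minimizer with $p$. This identification is false in general, and the difference affects the bound.

**Theorem 3.** *The functional $V$ has an almost everywhere unique minimizer $p_g^*$, and $p_k\le(2^K-1)p_g^*$ for every $k$. Hence, for $p_g=p_g^*$, the bound (3) holds with $2^K$ in place of $K+1$.*

*For every $K\ge2$, neither the factor $K+1$ for $p_g=p$ nor the factor $2^K$ for $p_g=p_g^*$ can be lowered, even for finite classes and losses in $[0,1]$.*

The proof is in Appendix C. Thus (3) is correct for the weights written down in [10], but it does not follow from training the adversarial game to optimality.

## 5. Conclusion

The DaFKD bound follows from a single comparison between each client's density and its own discriminator output. This comparison removes the analysis of the normalized weights and requires only that the generator dominate the clients. It gives the optimal factor both when the generator is the global data distribution and when it is the optimum of the adversarial game.

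## A. Proof of Theorem 1

Since $p_k\le Kp$, the first assertion is the case $M=K$ of the second. Put $w_k=p_gf_k$. From $p_k=(p_k+p_g)f_k$ and $0\le p_k\le Mp_g$ we get

$$w_k\le p_k\le(M+1)\,w_k.\tag{5}$$

The ensemble $\bar h$ is the average of the $h_k$ with weights proportional to $w_k$. Using (5), then convexity, then (5) again, we have pointwise

$$\frac1{M+1}\sum_kp_k\,\ell(\bar h)\le\sum_kw_k\,\ell(\bar h)\le\sum_kw_k\,\ell(h_k)\le\sum_kp_k\,\ell(h_k).\tag{6}$$

Let $\epsilon$ be the square root in (3), so that each of the $K$ events in (1) has probability at most $\delta/K$. With probability at least $1-\delta$, none of them occurs. Integrating (6) against $\mu$ and using that $h_k$ minimizes $\mathcal L_{\hat p_k}$ then gives

$$\frac{K\,\mathcal L_p(\bar h)}{M+1}\le\sum_k\mathcal L_{p_k}(h_k)\le\sum_k\big(\mathcal L_{\hat p_k}(h_k)+\epsilon\big)\le\sum_k\big(\mathcal L_{\hat p_k}(h_{\hat p})+\epsilon\big)=K\big(\mathcal L_{\hat p}(h_{\hat p})+\epsilon\big).\qquad\blacksquare$$

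## B. Proof of Theorem 2

We use the bounded differences inequality [7]. If $Z$ is a function of $m$ independent variables, and changing any one of them changes $Z$ by at most $B/m$, then for $\tau>0$,

$$\Pr[Z>\mathbb EZ+\tau]\le\exp(-2m\tau^2/B^2).\tag{7}$$

For sample averages this is Hoeffding's inequality [2]. Let $\pi$ denote the probability on the left of (1).

(i) Apply (7) to $\mathcal L_{p_k}(h)-\mathcal L_{\hat p_k}(h)$ for each fixed $h$ and sum over $\mathcal H$. This gives $\pi\le2^b\exp(-2m\epsilon^2/B^2)$. Since $\pi\le1\le b$,

$$\pi\le\pi^{1/b}\le2\exp\big(-2m\epsilon^2/(bB^2)\big).$$

(ii) Let $Z=\sup_h(\mathcal L_{p_k}(h)-\mathcal L_{\hat p_k}(h))$. It has differences at most $B/m$ and satisfies $0\le\mathbb EZ\le c/\sqrt m$. If $\epsilon\le\sigma/(2\sqrt m)$, the right side of (1) is at least $2e^{-1/2}>1$. Otherwise $\mathbb EZ\le2c\epsilon/\sigma=\epsilon-B\epsilon/\sigma$, and (7) with $\tau=B\epsilon/\sigma$ gives

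$$\pi\le\Pr[Z>\epsilon]\le\exp(-2m\epsilon^2/\sigma^2).\qquad\blacksquare$$

## C. Proof of Theorem 3

**A criterion for optimality.** Substituting the optimal discriminators into (4) gives $V(q)=\int\psi_x(q(x))\,dx$, where

$$\psi_x(u)=\sum_k\Big[p_k\log\frac{p_k}{p_k+u}+u\log\frac{u}{p_k+u}\Big],\qquad\psi_x'(u)=-\log\prod_k\Big(1+\frac{p_k}{u}\Big).$$

Terms with a zero coefficient are read as zero. The integral is finite because $|\psi_x(u)|\le K(p+u)\log2$. The function $\psi_x$ is strictly convex for $x\in S$ and identically zero for $x\notin S$.

Suppose that a density $q$ is positive exactly on $S$ and that, for a constant $C>1$,

$$\prod_k\Big(1+\frac{p_k}{q}\Big)=C\quad\text{on }S.\tag{8}$$

Then every density $\tilde q$ satisfies $\psi_x(\tilde q)\ge\psi_x(q)-(\tilde q-q)\log C$ at every $x$, with equality only where $\tilde q=q$. Integration shows that $q$ is the almost everywhere unique minimizer of $V$.

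**Existence and domination.** For $C>1$ and $x\in S$, equation (8) has a unique positive solution $q_C(x)$, which is continuous in $C$. Set $q_C=0$ outside $S$. Expanding the product and applying the AM–GM inequality give $1+Kp/q_C\le C\le(1+p/q_C)^K$ on $S$. Hence

$$\frac{Kp}{C-1}\le q_C\le\frac{p}{C^{1/K}-1},$$

and so $\int q_{K+1}\ge1\ge\int q_{2^K}$. By dominated convergence and the intermediate value theorem, $q_C$ is a density for some $C\in[K+1,2^K]$. This density is $p_g^*$. Each factor in (8) is at least one, so each is at most $C\le 2^K$. Thus Theorem 1 applies with $M=2^K-1$.

**Optimality of the factors.** Take the input space $\{0,1,\dots,K\}$. For parameters $0<t<R$, $s>0$ and $0<\eta<1$, define

$$p_g(x)=\begin{cases}1-\eta,&x=0,\\ \eta/K,&x\ne0,\end{cases}\qquad\quad\frac{p_k(x)}{p_g(x)}=\begin{cases}s,&x=0,\\ R,&x=k,\\ t,&\text{otherwise.}\end{cases}$$

Put $A=(R+(K-1)t)/K$. The $p_k$ are densities exactly when $(1-\eta)s+\eta A=1$. For small $t$, we consider two choices that satisfy this equation.

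- **(a)** Take $R=K-(K-1)t$, $s=1$ and $\eta=1/2$. Then $A=1$ and $p_g=p$.
- **(b)** Fix $R\in(K,2^K-1)$ and define $s$ by $(1+s)^K=(1+R)(1+t)^{K-1}$. Then $0<s<1<A$, and we take $\eta=(1-s)/(A-s)$. Condition (8) holds, so $p_g=p_g^*$. Here $p(0)=s\,p_g^*(0)$, which shows that $p_g^*\ne p$.

Let every label be $0$ and use the absolute loss. For $1\le k\le K$, let $g_k$ be the indicator of $\{1,\dots,K\}\setminus\{k\}$. Its risk on client $k$ is $\lambda=(K-1)t\eta/K$. Its risk on any other client is $(R+(K-2)t)\eta/K>\lambda$. Let $g_0$ be the constant $(1+t)\lambda$, which lies in $[0,1]$ for small $t$, and let $\mathcal H=\{g_0,\dots,g_K\}$.

Since $g_0\in\mathcal H$, every sample satisfies $\mathcal L_{\hat p}(h_{\hat p})\le(1+t)\lambda$. Since $g_k$ is the unique minimizer of $\mathcal L_{p_k}$, the law of large numbers gives $h_k=g_k$ for all $k$ with probability tending to one as $m\to\infty$. On this event, with $\varphi(r)=r/(1+r)$,

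$$\mathcal L_p(\bar h)=\eta A\,\frac{(K-1)\varphi(t)}{(K-1)\varphi(t)+\varphi(R)}=\lambda\cdot\frac{R+(K-1)t}{(1+t)\big((K-1)\varphi(t)+\varphi(R)\big)}.$$

As $t\to0$, the ratio of this risk to $(1+t)\lambda$ tends to $K+1$ in case (a). In case (b) it tends to $1+R$, which can be arbitrarily close to $2^K$.

Given any smaller factor, fix the parameters so that the ratio exceeds it. Theorem 2(i) provides an admissible $\sigma$ independent of $m$, so the square root in (3) tends to zero. The inequality with the smaller factor therefore fails with probability tending to one. $\blacksquare$
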